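\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\un}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Vo}{V^{\mathrm{obs}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathfrak e}

\title{The value of the information under persistent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

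\begin{document}
\maketitle

\section*{Abstract}
A risk-neutral Principal pays a perpetual non-negative rent to a risk-averse Agent, who is at least as impatient as she is. His non-negative effort sets the drift of an output perturbed by a general additive noise. We ask what she would gain by observing the effort. If the short-time increments of the noise are negligible against Brownian ones, she would gain nothing, even when the effort cannot be identified from the output. She approaches the observed-effort value by scheduling many brief pauses and penalizing the output recorded during them. If the noise has an independent Brownian component, the gain is positive whenever some effort is worth inducing. Under that last condition, fractional Brownian noise gives zero gain exactly when $H>1/2$.

For equal discount rates and positive first-best effort we obtain a sharp expansion. Let the noise be $\sigma W+\Theta$, where $\Theta$ is an independent non-degenerate Gaussian noise with negligible short-time increments, such as the integral of a hidden Ornstein--Uhlenbeck productivity. Then the gain is $\kappa\sigma+o(\sigma)$, with an explicit constant $\kappa$ that does not depend on $\Theta$. All contracts that are optimal to this order keep the Agent almost idle for the same explicit fraction of the time. We work in the strong formulation and do not use the first-order approach.

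\medskip
\noindent{\it Keywords}: Moral Hazard, value of information, strong formulation, persistent noise, fractional Brownian motion, limited liability.

\noindent{\it MSC Classification}: 91B43, 91B41, 93E20, 60G15, 60G22.

\section{Introduction}

Under Moral Hazard, a Principal (she) sees the sum of what an Agent (he) produces and of a noise, and she has to pay him on the basis of that sum. Hajjej, Hillairet and Mnif \cite{HHM}, following the indifference pricing of Amendinger et al.\ \cite{ABS}, call \emph{value of the information} the amount she loses by not seeing the two terms separately. They compute it numerically for a Brownian noise. They also depart from most of the literature by using the strong formulation, in which the noise is a fixed process and the effort is added to it. This formulation needs no Girsanov theorem to be stated, so it makes sense for every noise. It therefore allows a more basic question: which features of the noise make the information valuable, and how much do they contribute?

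Earlier work in continuous time deals mainly with three kinds of noise.
\begin{itemize}
\item The first is Brownian noise, as in Holmstr\"om and Milgrom \cite{HM} and Cvitani\'c et al.\ \cite{CPT}. The model with a continuous rent and limited liability is due to Sannikov \cite{San}. Possama\"i and Touzi \cite{PT} treat it with different discount rates. Sadzik and Stacchetti \cite{SS} and Ekren and Nadtochiy \cite{EN} show that limits of discrete-time models depend on the fine structure of the shocks.

\item The second is a Brownian noise plus a hidden productivity, as in Holmstr\"om \cite{H99}. A deviation then leaves the Agent with lasting private information. Prat and Jovanovic \cite{PJ}, DeMarzo and Sannikov \cite{DS}, He et al.\ \cite{HWYG} and Hu et al.\ \cite{HRT} approach such problems through the first-order conditions of the Agent. It is known that inducing effort at all dates may be suboptimal in these models, see \cite{PJ} and Bhaskar and Mailath \cite{BM}.

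\item The third is Gaussian Volterra noise, which includes fractional Brownian motion. For exponential utilities, Abi Jaber and Villeneuve \cite{AV} show that linear contracts are optimal in dimension one. In their model the effort passes through the same kernel as the noise. Here it enters the output directly, as in \cite{HHM}.
\end{itemize}

We keep the preferences and the technology of \cite{HHM}, restrict attention to perpetual contracts, and let the noise $N$ be any c\`adl\`ag process. Write $I(N)$ for the gain from observing the effort. There are two main results.

The first is Theorem \ref{thA}. If the increments of $N$ over a time $\ell$ are $o(\sqrt\ell)$ in measure, then $I(N)=0$. No other assumption is made on the law of $N$, and the Agent may even know its whole path in advance. If instead $N$ has an independent Brownian component, and some effort is exerted when it is observed, then $I(N)>0$. For fractional Brownian motion the threshold is thus $H=1/2$. The vanishing is not a matter of identification: for $H>1/2$, two deterministic drifts that differ by a smooth bump give equivalent laws of the output. Nor does it rest on large punishments in the manner of Mirrlees \cite{Mir}, since our rents are non-negative and bounded.

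The second is Theorem \ref{thB}. Suppose that both parties discount at rate $\delta$ and that the first-best effort is positive. Let $\Theta$ be a noise with $o(\sqrt\ell)$ increments and a non-degenerate Gaussian summand, independent of a Brownian motion $W$. Then
\[
I(\sigma W+\Theta)=\sigma\sqrt{\frac{2S}{\delta\tau}}+o(\sigma)\qquad(\sigma\to0),
\]
where $S$ is the flow surplus created by the effort and $\tau$ is a risk tolerance, both evaluated at the first best. Without $\Theta$ the loss is $O(\sigma^2)$. A hidden productivity therefore changes the order of the loss, yet neither its size nor its persistence enters the leading term. The theorem also determines how much idle time an asymptotically optimal contract must contain. We know of no earlier result of either kind.

The mechanism is as follows. The Principal declares a fraction $\eps$ of many short periods to be pauses. She weights the output by $1$ during work and by $-(1-\eps)/\eps$ during pauses. Persistent noise cancels in the weighted sum. The Agent cannot exploit the negative weights because he cannot work less than zero, and this feature of \cite{San,HHM} is essential here. The pauses cost $\eps S/\delta$, and they amplify the Brownian noise at a cost $\sigma^2/(2\eps\tau)$. Minimizing over $\eps$ gives the formula above. The work lies in controlling all deviations of the Agent, and in proving that no other contract does better.

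Switching a signal off in order to measure a drifting background is an old idea in physics (Dicke \cite{Dic}). Filtering out a common shock is the principle of relative performance evaluation (Holmstr\"om \cite{H82}). The account through which we pay the Agent imitates the continuation utility of \cite{San}. Our lower bound pairs the variability of payoffs with the likelihood ratio of a deviation, as do \cite{SS} and Sugaya and Wolitzky \cite{SW} for independent shocks.

Section 2 sets up the problem and Section 3 solves it when the effort is observed. Section 4 constructs the contracts with pauses and the deviations used for lower bounds. Section 5 contains the main theorems. The proof of the sharp lower bound is in the Appendix.

\section{Formulation of the Principal and Agent problem}

Let $N$ be a real c\`adl\`ag process with $N_0=0$, and let $\FF=(\mathcal F_t)$ be the usual augmentation of its filtration. This is the information of the Agent. An effort $A\ge0$ produces the output
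\[
X_t=\int_0^t\varphi(A_s)\,ds+N_t .
\]
The Agent has a utility $U$ for the rent $R\geq0$, a cost of effort $h$ and a discount rate $\lambda$. The Principal discounts at rate $\delta$. The following assumption holds throughout.

\begin{assumption}\label{hyp}
\leavevmode
\begin{itemize}
\item $\varphi\in C^2([0,\infty))$ is bounded, increasing and strictly concave, with $\varphi(0)=0$.
\item $h\in C^2([0,\infty))$, with $h(0)=0$, $h'(0)>0$ and $h''>0$.
\item $U\in C([0,\infty))\cap C^2((0,\infty))$, with $U(0)=0$, $U''<0$, $U'(0+)=\infty$ and $U'(\infty)=0$.
\item $\lambda\ge\delta>0$, and the reservation value $x$ satisfies $0<\lambda x<U(\infty)$.
\end{itemize}
\end{assumption}

We use the variables $q=\varphi(A)\in[0,\bar q)$, where $\bar q=\sup\varphi$, and $u=U(R)$. We still call $q$ the effort. Put $c=h\circ\varphi^{-1}$ and $k=U^{-1}$. Then $c'(0)>0$, $c''>0$ and $c(q)\to\infty$ as $q\to\bar q$, while $k'$ increases from $0$ to $\infty$. For $z\in\R$ let
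\[
\hat q(z)=\arg\max_q\{zq-c(q)\},\qquad
\mathcal R(z,q)=z\hat q(z)-c(\hat q(z))-zq+c(q).
\]
The function $\hat q$ is locally Lipschitz and vanishes for $z\le c'(0)$. For each $\bar\gamma$ there is $c_0>0$ such that
\begin{equation}\label{regret}
\mathcal R(z,q)\ge c_0\,|q-\hat q(z)|^2\qquad(z\le\bar\gamma,\ 0\le q<\bar q).
\end{equation}
Indeed, $\mathcal R\ge c(q)-c(\hat q)-c'(\hat q)(q-\hat q)$, the point $\hat q$ stays in a compact subset of the bounded interval $[0,\bar q)$, and $c''$ is continuous and positive.

\medskip
\noindent\underline{\it Admissible efforts and contracts.}
An effort is an $\FF$-progressive process $q$ with values in $[0,\bar q)$ and $\E\int_0^\infty e^{-\lambda t}c(q_t)dt<\infty$. Up to a $dt\otimes d\Pp$-null set it is a non-anticipative Borel functional of $N$, so the problem depends only on the law of $N$. A contract is a Borel function $\Gamma(t,\omega)=\Gamma(t,\omega_{\cdot\wedge t})$ of time and of a c\`adl\`ag path, with values in $[0,U(\infty))$. It pays the rent whose utility is $u_t=\Gamma(t,X)$.

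\medskip
\noindent\underline{\it Objective functions.}
These are
\[
J^{Ag}=\E\int_0^\infty e^{-\lambda t}\big(u_t-c(q_t)\big)dt,\qquad
J^{P}=\E\int_0^\infty e^{-\delta t}\big(q_t-k(u_t)\big)dt .
\]
The noise is left out of $J^P$ because no decision affects it.

\medskip
\noindent\underline{\it Value functions.}
A best response to $\Gamma$ is an effort that maximizes $J^{Ag}$. A pair $(\Gamma,q)$ is \emph{feasible} if $q$ is a best response, $J^{Ag}\ge x$ and $J^P>-\infty$. The second-best value $V^{SB}(N)$ is the supremum of $J^P$ over feasible pairs.

Whether or not his effort is observed, the Agent can stop working at any date $t$ and still receive a non-negative rent. Hence a best response to an accepted contract satisfies
\begin{equation}\label{sust}
y_t:=\E\int_t^\infty e^{-\lambda s}\big(u_s-c(q_s)\big)ds\ge0\quad\text{for all }t,\qquad y_0\ge x .
\end{equation}
Let $\Vo=\Vo(x)$ be the supremum of $J^P$ over progressive pairs $(q,u)$ that satisfy \eqref{sust}. Section 3 shows that the Principal attains it when she observes the effort. The \emph{value of the information} is
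\[
I(N)=\Vo-V^{SB}(N)\ge0 .
\]

\begin{remark}
In \cite{HHM} the Principal may also end the contract with a lump sum $\xi$, worth $U(\xi)$ to the Agent. We omit this option from both problems. It is redundant when $\lambda=\delta\le1$: a perpetual rent of utility $\lambda U(\xi)$ is worth the same to the Agent, and it costs $k(\lambda U(\xi))/\delta\le\xi$.
\end{remark}

\noindent\underline{\it Classes of noise.}
For $\ell=2^{-n}$ write $t_j=j\ell$ and $\Delta_jN=N_{t_{j+1}}-N_{t_j}$. Step functions have compact support in $[0,\infty)$.

\begin{definition}\label{defnoise}
\leavevmode
\begin{enumerate}
\item $N$ is \emph{sub-Brownian} if $\sum_{j<T/\ell}\E[(\Delta_jN)^2\wedge\ell]\to0$ as $n\to\infty$, for every integer $T$.
\item $N$ \emph{has a white part} if it has the law of $\int_0^\cdot\varsigma_t\,dW_t+\Theta$, where $\varsigma$ is deterministic, continuous and positive, and $\Theta$ is independent of the Brownian motion $W$.
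\item $N$ is \emph{non-degenerate} if it is the sum of a continuous centred Gaussian process $G$ and of an independent process, and if for each $g\in C_c^\infty(0,\infty)$ there is $C_g$ with
\[
\Big(\int wg\,dt\Big)^2\le C_g\Var\Big(\int w\,dG\Big)\quad\text{for all step functions }w .
\]
\end{enumerate}
\end{definition}

The last condition says that $\int_0^\cdot g$ belongs to the Cameron--Martin space of $G$. We shall use the following standard fact. Let $G$ and $G'$ be continuous centred Gaussian processes started at $0$, with $\Var\int w\,dG'\le\Var\int w\,dG$ for all step functions $w$. Then the difference of their covariances is a covariance, so
\begin{equation}\label{split}
G\ \text{has the law of}\ G'+G'',\quad\text{with $G''$ continuous and independent of $G'$.}
\end{equation}

\begin{example}\label{exnoise}
(a) Sums of sub-Brownian processes are sub-Brownian. By bounded convergence, so is every process for which $\sum_{j<T/\ell}(\Delta_jN)^2\to0$ in probability. This covers continuous paths of finite variation, and paths that are locally H\"older of order greater than $1/2$. A process with stationary increments is sub-Brownian as soon as $N_\ell/\sqrt\ell\to0$ in probability. This covers L\'evy processes without a Gaussian part, whose characteristic exponent is $o(\xi^2)$ at infinity.

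(b) Let $N$ be continuous, centred and Gaussian, with stationary increments of spectral density $f$. This means that $\Var\int w\,dN=\frac1{2\pi}\int|\hat w|^2f$.
\begin{itemize}
\item If $f(\xi)\to0$ at infinity, then $\E N_\ell^2=o(\ell)$ and $N$ is sub-Brownian.
\item If $1/f$ is locally integrable and of polynomial growth at infinity, then $N$ is non-degenerate, because
\[
\Big(\int wg\Big)^2\le\Var\Big(\int w\,dN\Big)\,\frac1{2\pi}\int\frac{|\hat g|^2}f .
\]
\item If $1/f$ is locally integrable and bounded at infinity, then $N$ has a white part. To see this, take $g_t=e^{-2t}w_t$ above. Then $\int|\hat g|^2/f\le C(\|g\|_1^2+\|g\|_2^2)\le C'\int e^{-2t}w_t^2dt$. Hence $\Var\int w\,dN\ge a^2\int e^{-2t}w_t^2dt$ for some $a>0$, and \eqref{split} applies with $G'=\int_0^\cdot ae^{-t}dW_t$.
\end{itemize}
For fractional Brownian motion, $f$ is a multiple of $|\xi|^{1-2H}$. It is therefore non-degenerate for all $H$, it is sub-Brownian for $H>1/2$, and it has a white part for $H\le1/2$.

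(c) Let $N=\int_0^\cdot\vartheta_tdt$, where $d\vartheta=-a\vartheta\,dt+b\,dB$ with $a\ge0$, $b>0$ and $\vartheta_0$ independent of the Brownian motion $B$. This is the usual hidden productivity, and $N$ is sub-Brownian. Put $\tilde w_s=\int_s^\infty e^{-a(t-s)}w_tdt$. The part of $\int w\,dN$ driven by $B$ has variance $b^2\int\tilde w^2$, and $\int wg=\int\tilde w\,(g'+ag)$. So $N$ is non-degenerate.
\end{example}

\section{The first-best case under limited liability}

For $m>0$ put $\hat u(m)=(k')^{-1}(m)$ and
\begin{align*}
\Phi(m)&=\max_q\{q-mc(q)\}+\max_u\{mu-k(u)\},\\
\Lambda(m;q,u)&=\Phi(m)-q+k(u)-m\big(u-c(q)\big)\ \ge\ m\,\mathcal R(1/m,q)\ \ge\ 0 .
\end{align*}
The derivative $\Phi'(m)=\hat u(m)-c(\hat q(1/m))$ is continuous and increases strictly from $-\infty$ to $U(\infty)$. Let $p_0$ be its zero. There is a unique $p>p_0$ such that
\[
m_t:=\max\big(pe^{-(\lambda-\delta)t},\,p_0\big)\quad\text{satisfies}\quad\int_0^\infty e^{-\lambda t}\Phi'(m_t)\,dt=x .
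\]
Set $q^*_t=\hat q(1/m_t)$ and $u^*_t=\hat u(m_t)$. Then $q^*$ is continuous and non-decreasing, and $u^*_t-c(q^*_t)=\Phi'(m_t)\ge0$.

\begin{proposition}\label{proploss}
The plan $(q^*,u^*)$ attains $\Vo$. Every $(q,u)$ that satisfies \eqref{sust} and $J^P>-\infty$ obeys
\begin{equation}\label{loss}
\Vo-J^P\ \ge\ p\,(J^{Ag}-x)+\E\int_0^\infty e^{-\delta t}\Lambda(m_t;q_t,u_t)\,dt .
\end{equation}
\end{proposition}

\begin{proof}
Since $J^P>-\infty$, we have $\E\int_0^\infty e^{-\delta t}u_tdt<\infty$. The function $\tilde m_t=m_te^{(\lambda-\delta)t}$ is non-decreasing, and integration by parts gives
\[
\E\int_0^Te^{-\delta t}m_t\big(u_t-c(q_t)\big)dt=py_0-\tilde m_Ty_T+\int_0^Ty\,d\tilde m\ \ge\ py_0-\tilde m_Ty_T .
\]
Moreover $0\le\tilde m_Ty_T\le p\,\E\int_T^\infty e^{-\delta t}u_tdt\to0$. Therefore
\[
J^P+pJ^{Ag}+\E\int_0^\infty e^{-\delta t}\Lambda(m_t;q_t,u_t)dt\le\int_0^\infty e^{-\delta t}\Phi(m_t)dt .
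\]
The plan $(q^*,u^*)$ satisfies \eqref{sust}, with $y_0=x$ and $\Lambda=0$. Its $y$ vanishes wherever $\tilde m$ increases, so it gives equality. Both claims follow.
\end{proof}

A Principal who observes the effort enforces $(q^*,u^*)$ by cutting off the rent at the first deviation. When $\lambda=\delta$ the plan is constant, and it is the first-best plan of \cite[Proposition 3.1]{HHM}. When $\lambda>\delta$ the plan of \cite{HHM} has no floor $p_0$ and eventually violates \eqref{sust}. Its value then exceeds $\Vo$ by an amount that does not depend on the noise.

Since $c(\hat q(1/p_0))=\hat u(p_0)>0$, we always have $q^*\not\equiv0$ when $\lambda>\delta$. When $\lambda=\delta$, this holds exactly when $p\,c'(0)<1$.

The definition of $\Lambda$ gives, for $\mu>-m$,
\begin{equation}\label{shift}
\Lambda(m;q,u)-\mu\big(u-c(q)-\Phi'(m)\big)=\Lambda(m+\mu;q,u)-\big[\Phi(m+\mu)-\Phi(m)-\mu\Phi'(m)\big].
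\end{equation}

\begin{corollary}\label{corconv}
Along any sequence of feasible pairs with $J^P\to\Vo$, we have $J^{Ag}\to x$ and
\[
\E\int_0^\infty e^{-\delta t}\Big(|q_t-q_t^*|^2+\big|u_t-c(q_t)-\Phi'(m_t)\big|\Big)dt\to0 .
\]
\end{corollary}

\begin{proof}
The convergence of $J^{Ag}$ and of $q$ follows from \eqref{loss} and \eqref{regret}. Applying \eqref{shift} to $\pm\mu$ gives $|u-c(q)-\Phi'(m)|\le\Lambda(m;q,u)/\mu+o(1)$ as $\mu\downarrow0$, uniformly in $m\in[p_0,p]$. Integrate, pass to the limit along the sequence, and then let $\mu\downarrow0$.
\end{proof}

\section{The second-best case}

\subsection{Existence of a best response}

The problem of the Agent is not concave, and weak limits of efforts need not preserve his payoff. We obtain existence from a lattice argument in the spirit of Topkis \cite{Top}.

\begin{lemma}\label{lemexist}
Let $\Gamma$ be bounded. Suppose that, for some dates $0=t_0<\dots<t_K$,
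\[
|\Gamma(t,\omega)-\Gamma(t,\omega')|\le C\max_j|\omega_{t_j}-\omega'_{t_j}|\quad\text{for all }t,\omega,\omega'.
\]
Then a best response exists. This remains true if $\FF$ is replaced by any larger filtration.
\end{lemma}

\begin{proof}
The discounted utility of the rent is a bounded Lipschitz function of $(X_{t_1},\dots,X_{t_K})$. We may therefore restrict to efforts that vanish after $t_K$. Let $\mathcal V=\sup J^{Ag}$, and write $Q=\int_0^\cdot q$. Suppose that an effort has been fixed on $[0,t_j]$ so that the supremum over the class $\mathcal A_j$ of its extensions is still $\mathcal V$. It suffices to extend it to $[0,t_{j+1}]$ with the same property.

For $q,q'\in\mathcal A_j$, let $q\sqcup q'$ be equal to $q_t$ when $Q_{t\wedge t_{j+1}}\ge Q'_{t\wedge t_{j+1}}$, and to $q'_t$ otherwise. Let $q\sqcap q'$ make the opposite choice. Both belong to $\mathcal A_j$. On $[0,t_{j+1}]$ their primitives are $\max(Q,Q')$ and $\min(Q,Q')$, because $q=q'$ almost everywhere on $\{Q=Q'\}$. On each path, the two vectors $(X_{t_1},\dots,X_{t_K})$ that they generate are those generated by $q$ and $q'$, possibly exchanged. The sum of the two costs is unchanged. Hence
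\[
J^{Ag}(q\sqcup q')+J^{Ag}(q\sqcap q')=J^{Ag}(q)+J^{Ag}(q'),
\]
and the deficit $\mathcal V-J^{Ag}$ is subadditive under $\sqcup$.

Take $q^i\in\mathcal A_j$ with deficit at most $2^{-i}$. Then $q^{i,n}=(\cdots(q^i\sqcup q^{i+1})\cdots)\sqcup q^n$ has deficit at most $2^{1-i}$, and its primitive on $[0,t_{j+1}]$ is $\max_{i\le l\le n}Q^l$. All primitives are $\bar q$-Lipschitz. We can thus choose $n(i)$ so that, almost surely, $Q^{i,n(i)}$ converges uniformly on $[0,t_{j+1}]$ to the adapted process $Q^\infty=\limsup_lQ^l$.

Let $q^\infty$ be a progressive version of the derivative of $Q^\infty$, and set $c(\bar q)=\infty$. Weak lower semicontinuity of convex integrals and Fatou's lemma give
\[
\E\int_0^{t_{j+1}}e^{-\lambda t}c(q^\infty_t)dt\le\liminf_i\E\int_0^{t_{j+1}}e^{-\lambda t}c(q_t^{i,n(i)})dt<\infty .
\]
Now replace $q^{i,n(i)}$ by $q^\infty$ on $[0,t_{j+1}]$ and keep it afterwards. The outputs change by $o(1)$ almost surely, and the expected cost increases by at most $o(1)$. The new sequence is still maximizing, which completes the induction.
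\end{proof}

\subsection{Contracts with pauses}

In this subsection $N=\sigma W+\Theta$, where $\sigma\ge0$ and $\Theta$ is sub-Brownian and independent of $W$. Fix an integer $T\ge1$ and $\eps\in(0,1)$. A \emph{schedule} of mesh $\ell=2^{-n}$ is a deterministic function $\zeta$ on $[0,T)$ that takes a constant value $\zeta_j\in\{1,-(1-\eps)/\eps\}$ on each $[t_j,t_{j+1})$. The intervals on which $\zeta<0$ are the pauses.

\begin{lemma}\label{lemfilter}
There are schedules $\zeta=\zeta^n$, bounded $1$-Lipschitz functions $\psi=\psi_n$ and random variables $\mathcal E_n\to0$ in probability with the following properties.
\begin{enumerate}
\item $\int_0^t\un_{\{\zeta_s=1\}}ds\to(1-\eps)t$ uniformly on $[0,T]$.
\item Almost surely, for every measurable $q:[0,T]\to[0,\bar q]$ and every $t\le T$, the path $X=\int_0^\cdot q+N$ satisfies
\[
\Big|\sum_{t_{j+1}\le t}\zeta_j\,\psi(\Delta_jX)-\int_0^t\zeta_s\,(q_sds+\sigma dW_s)\Big|\le\mathcal E_n .
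\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_n=\sum_{j<T/\ell}\E[(\Delta_j\Theta)^2\wedge\ell]$. Choose $L=L_n\geq1$ with $L_n\to\infty$ and $L_n^2a_n\to0$, and let $\psi$ be the truncation at $\pm L\sqrt\ell$. The variables $\eta_j=\psi(\Delta_jN)-\sigma\Delta_jW$ satisfy
\[
|\eta_j|\le|\Delta_j\Theta|\wedge(2L\sqrt\ell)+\sigma|\Delta_jW|\,\un_{\{\sigma|\Delta_jW|>L\sqrt\ell\}},
\]
so $\E\sum_j\eta_j^2\to0$.

Draw the $\zeta_j$ independently of each other and of $(W,\Theta)$, with probability $1-\eps$ for the value $1$. They are centred, with variance $(1-\eps)/\eps$. Doob's inequality gives
\[
\E\Big[\max_i\Big|\sum_{j<i}\zeta_j\eta_j\Big|^2+\max_i\Big|\ell\sum_{j<i}\big(\un_{\{\zeta_j=1\}}-1+\eps\big)\Big|^2\Big]\le\frac4\eps\,\E\sum_j\eta_j^2+T\ell .
\]
By Fubini's theorem some deterministic schedule satisfies the same bound. We fix it, and (1) follows.

It remains to bound the errors $\psi(\Delta_jX)-\psi(\Delta_jN)-\int_{t_j}^{t_{j+1}}q$. Each has absolute value at most $\bar q\ell$. For large $n$ it vanishes unless $|\Delta_jN|>(1+L/2)\sqrt\ell$, and
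\[
\ell\sum_j\Pp\big(|\Delta_jN|>(1+L/2)\sqrt\ell\big)\le a_n+T\,\Pp(\sigma|W_1|>L/2)\to0 .
\]
The last incomplete interval is controlled by $\bar q\ell$ and by the modulus of continuity of $W$. None of these bounds involves $q$, and $|\zeta|\le1/\eps$. This proves (2).
\end{proof}

We now build the contract. Choose a block length $d\in\{2^{-i}:i\geq0\}$ and write $\underline t=d\lfloor t/d\rfloor$. Choose also a number $\rho>0$, a Borel function $b_t\ge4\lambda\rho$, and a sensitivity $\gamma:[0,T]\times\R\to[0,\bar\gamma]$ that is uniformly Lipschitz in its second variable. Let $[y]=\max(-2\rho,\min(y,\rho))$. For a path $y$ put
\[
z_t(y)=\gamma(\underline t,y_{\underline t})\un_{\{t<T\}},\qquad
\mathsf u_t(y)=b_t+(1-\eps)\,c\big(\hat q(z_t(y))\big)+\lambda[y_t].
\]
We require that $b_t+(1-\eps)c(\hat q(z_t(y)))+\lambda\rho\le\bar u$ for some constant $\bar u<U(\infty)$.

For $\ell\le d$, the \emph{account} $Y$ starts from $0$, is constant on each $[t_j,t_{j+1})$ and after $T$, and is updated by
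\[
Y_{t_{j+1}}=Y_{t_j}+w_{t_j}\big(\psi(\Delta_jX)-\ell\,\hat q(w_{t_j})\big),\qquad w_t=\zeta_t\,z_t(Y).
\]
We set $w_t=0$ for $t\geq T$. Let $\chi$ be the continuous function that equals $0$ below $-2\rho$, equals $1$ above $-\rho$, and is affine in between. The contract is
\[
\Gamma^n(t,X)=\chi\big(\inf_{s\le t}Y_s\big)\,\mathsf u_t(Y)\ \in[0,\bar u].
\]
It recommends the effort $\hat q(w_t)$, which is zero during pauses.

\begin{proposition}\label{propcontract}
Suppose that $v:=\sigma^2\bar\gamma^2T/\eps\le1$. Put $\err=\eps^{-1}Te^{\lambda T}e^{-\rho^2/(32v)}$, with $\err=0$ if $\sigma=0$. Then $\Gamma^n$ has a best response. For every best response, with $M=\sigma\int_0^\cdot w\,dW$,
\begin{align}
J^{Ag}&\ge\int_0^\infty e^{-\lambda t}b_t\,dt-C\err-o(1),\label{JAlow}\\
J^P&\ge\E\int_0^\infty e^{-\delta t}\Big((1-\eps)\,\hat q(z_t(M))-k(\mathsf u_t(M))\Big)dt-C\err-o(1).\label{JPlow}
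\end{align}
Here $o(1)$ tends to zero as $n\to\infty$, uniformly over best responses. The constant $C$ depends only on the data of Assumption \ref{hyp}, on $\bar u,\bar\gamma,\rho$, and on the Lipschitz constant of $\gamma$. If $\sigma=0$, the same holds when $\FF$ is replaced by any larger filtration.
\end{proposition}

\begin{proof}
Lemma \ref{lemexist} gives a best response. When $\sigma>0$, we compute in the filtration generated by $W$ and by the whole path of $\Theta$. It contains $\FF$, and $W$ is a Brownian motion in it.

\smallskip
\noindent\underline{First step: an identity for all efforts.}
For an effort $q$ define
\[
D_t=\int_0^tw_s\big(q_s-\hat q(w_s)\big)ds+M_t,\qquad
\tilde u_t=b_t+(1-\eps)c\big(\hat q(z_t(Y))\big)+\lambda D_t .
\]
The process $z(Y)$ is constant on each of the $T/d$ blocks. Applied block by block, Lemma \ref{lemfilter} has three consequences, all uniform in $q$.
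\begin{itemize}
\item[(i)] $\sup_t|Y_t-D_t|\le\mathcal E_n':=2\bar\gamma T\mathcal E_n/d+\bar\gamma\bar q\ell$.
\item[(ii)] In a discounted integral over any interval, $\hat q(w)$ and $c(\hat q(w))$ may be replaced by $(1-\eps)\hat q(z(Y))$ and $(1-\eps)c(\hat q(z(Y)))$. The error is bounded by a deterministic $o(1)$.
\item[(iii)] For large $n$, the integral of $\zeta^2$ over each block is at most $d/\eps$. So $\langle M\rangle_\infty\le v$, and $M^*=\sup_t|M_t|$ satisfies $\E (M^*)^2\le4v$ and $\Pp(M^*>\rho/2)\le2e^{-\rho^2/(8v)}$.
\end{itemize}
For a stopping time $\theta\le\infty$ we have $\int_0^\theta\lambda e^{-\lambda t}D_tdt=\int_0^\theta e^{-\lambda t}dD_t-e^{-\lambda\theta}D_\theta$. Together with (ii), this gives
\begin{equation}\label{ident}
\E\int_0^\theta e^{-\lambda t}\big(\tilde u_t-c(q_t)\big)dt=\E\Big[\int_0^\theta e^{-\lambda t}\big(b_t-\mathcal R(w_t,q_t)\big)dt-e^{-\lambda\theta}D_\theta\Big]+o(1).
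\end{equation}

\noindent\underline{Second step: the payoff of obedience.}
Write $\mathcal B=\int_0^\infty e^{-\lambda t}b_tdt$, and $\varpi=e^{-\rho^2/(16v)}$, with $\varpi=0$ if $\sigma=0$. The effort $q=\hat q(w)$ is well defined by recursion on the grid. It gives $D=M$ and $\mathcal R=0$. On the event $\{M^*\le\rho/2,\ \mathcal E_n'\le\rho/2\}$ we have $u\ge\tilde u-\lambda\mathcal E_n'$. Off this event, $u\ge0\ge\tilde u-\bar u-\lambda M^*$. By \eqref{ident} with $\theta=\infty$, by (iii) and by the Cauchy--Schwarz inequality,
\begin{equation}\label{obey}
\sup_qJ^{Ag}\ge\mathcal B-C\varpi-o(1).
\end{equation}
This proves \eqref{JAlow}.

\smallskip
\noindent\underline{Third step: every best response is almost obedient.}
For any effort let $\theta=\inf\{t:D_t\le-3\rho\}$, so that $\theta\le T$ or $\theta=\infty$. Before $\theta$ we have $\tilde u\ge0$. If $\mathcal E_n'\le\rho$, then $u\le\tilde u+\lambda\mathcal E'_n$ before $\theta$, and $u=0$ afterwards because $Y_\theta\le-2\rho$. Since $u$ is bounded, in all cases
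\[
u_t\le\tilde u_t\un_{\{t<\theta\}}+C(\mathcal E'_n\wedge1).
\]
Also $\int_\theta^\infty e^{-\lambda t}b_tdt\ge4\rho e^{-\lambda\theta}$. Hence \eqref{ident} yields
\[
J^{Ag}\le\mathcal B-\rho\,\E e^{-\lambda\theta}-\E\int_0^\theta e^{-\lambda t}\mathcal R(w_t,q_t)dt+o(1).
\]
For a best response we compare this with \eqref{obey}. We use \eqref{regret} before $\theta$, and the bound $|q-\hat q(w)|\leq\bar q$ after $\theta$. This gives
\begin{equation}\label{almost}
\E\int_0^T|q_t-\hat q(w_t)|^2dt\le CTe^{\lambda T}\varpi+o(1).
\end{equation}

\noindent\underline{Fourth step: the payoff of the Principal.}
Since $|w|\le\bar\gamma/\eps$, it follows from \eqref{almost} and (i) that $\E[1\wedge\sup_t|Y_t-M_t|]\le C\err+o(1)$. Both $\hat q(z_t(y))$ and $k\big(\chi(\inf_{s\le t}y_s)\mathsf u_t(y)\big)$ are bounded Lipschitz functions of $y$ for the uniform norm. We may thus replace $Y$ by $M$ in them at a cost $C\err+o(1)$. The factor $\chi$ is then equal to $1$ outside $\{M^*>\rho\}$, an event of probability at most $C\err$. With \eqref{almost} and (ii), this proves \eqref{JPlow}.
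\end{proof}

\subsection{Deviations that pass for noise}

The Agent may work less by an amount $\beta$ and behave as if the shortfall came from the noise. We need to show that this is a legitimate strategy in the strong formulation.

A \emph{shift} is a bounded $\FF$-progressive process $\beta$ that vanishes after a deterministic date. Let $Z\ge0$ be a random variable with $\E Z=1$, not necessarily a function of $N$. The pair $(\beta,Z)$ is \emph{exact} if the following two conditions hold:
\begin{itemize}
\item on each interval $(s_i,s_{i+1}]$ of some finite partition, $\beta_t$ is a Borel function of $(t,N_{\cdot\wedge s_i})$;
\item the law of $N+\int_0^\cdot\beta$ under $Z\cdot\Pp$ is the law of $N$ under $\Pp$.
\end{itemize}
Exact pairs are called \emph{hidden}. When $N$ has a white part, we also call $(\beta,Z)$ hidden if there are exact pairs $(\beta^n,Z^n)$ such that the $\beta^n$ are uniformly bounded, $\beta^n\to\beta$ in $L^1(dt\otimes d\Pp)$ and $Z^n\to Z$ in $L^1(\Pp)$.

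\begin{lemma}\label{lemdev}
Let $(\Gamma,q)$ be feasible and let $(\beta,Z)$ be hidden, with $0\le\beta\le q$. Let $Z_t$ be the c\`adl\`ag version of $\E[Z|\mathcal F_t]$. Let $\theta$ be an $\FF$-stopping time such that $Z_t$ is uniformly bounded on $\{t<\theta\}$. Then, with $u_t=\Gamma(t,X)$,
\[
J^{Ag}(\Gamma,q)\ \ge\ \E\int_0^\theta e^{-\lambda t}Z_t\big(u_t-c(q_t-\beta_t)\big)dt .
\]
\end{lemma}

\begin{proof}
Let $(\beta',Z')$ be exact. The map $\Sigma(\omega)=\omega+\int_0^\cdot\beta'_t(\omega)dt$ is a bijection of the path space. Its inverse, computed interval by interval, is Borel and non-anticipative. Let $q'_t=q'_t(N)$ be progressive, with values in $[0,\bar q)$ and $\E[Z'\int_0^\infty e^{-\lambda t}c(q'_t)dt]<\infty$. Then $q'(\Sigma^{-1}N)$ is an effort. We compute its payoff with the noise $\Sigma(N)$ under $Z'\cdot\Pp$. Since $q$ is a best response,
\begin{equation}\label{exact}
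J^{Ag}(\Gamma,q)\ge\E\Big[Z'\int_0^\infty e^{-\lambda t}\Big(\Gamma\big(t,N+{\textstyle\int_0^\cdot}(\beta'+q')\big)-c(q'_t)\Big)dt\Big].
\end{equation}
Put $\tilde q=(q-\beta)\un_{[0,\theta)}$ and $\tilde X=N+\int_0^\cdot(\beta+\tilde q)$, so that $\tilde X=X$ up to $\theta$. If $(\beta,Z)$ is exact, the lemma follows from \eqref{exact} with $q'=\tilde q$, because $\Gamma\ge0$.

Otherwise choose numbers $\bar q_n\uparrow\bar q$ so slowly that $c(\bar q_n)\E|Z^n-Z|\to0$. Apply \eqref{exact} to $(\beta^n,Z^n)$ and $q'=\tilde q\wedge\bar q_n$. The cost term is at most $\E\int_0^\theta e^{-\lambda t}Z_tc(q_t-\beta_t)dt+o(1)$. The outputs $X^n=N+\int_0^\cdot(\beta^n+\tilde q\wedge\bar q_n)$ converge to $\tilde X$ locally uniformly, in probability. By Fatou's lemma it suffices to show that $\Gamma(t,X^n)\to\Gamma(t,\tilde X)$ in probability for each $t$.

Write $N=\int_0^\cdot\varsigma\,dW+\Theta$. The drifts added to $N$ are uniformly bounded. Girsanov's theorem, applied conditionally on $\Theta$, and the Cauchy--Schwarz inequality give
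\[
\Pp(X^n_{\cdot\wedge t}\in E)+\Pp(\tilde X_{\cdot\wedge t}\in E)\le C_t\,\Pp(N_{\cdot\wedge t}\in E)^{1/2}
\]
for every Borel set $E$ of paths. By Lusin's theorem, $\Gamma(t,\cdot)$ is continuous on a compact set of paths whose complement $E$ makes the right-hand side as small as we wish. The convergence follows.
\end{proof}

\section{The value of the information}

\subsection{When the information has no value}

\begin{theorem}\label{thA}
Let Assumption \ref{hyp} hold.
\begin{enumerate}
\item If $N$ is sub-Brownian, then $I(N)=0$. More precisely, for every $\eta>0$ there is a bounded contract that depends on finitely many values of the output, has a best response, and gives $J^{Ag}\ge x$ and $J^P\ge\Vo-\eta$ under every best response. This remains true if the Agent has any larger filtration.
\item If $N$ has a white part and $q^*\not\equiv0$, then $I(N)>0$.
\end{enumerate}
\end{theorem}

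\begin{proof}
(1) Apply Proposition \ref{propcontract} with $\sigma=0$, $\gamma(t,y)=1/m_t$ and $b_t=\Phi'(m_t)+4\lambda\rho$. Since $q^*$ is non-decreasing, $b_t+c(q^*_{\underline t})\le u_t^*+4\lambda\rho$. We may therefore take $\bar u=\hat u(p)+5\lambda\rho$, which is less than $U(\infty)$ for small $\rho$. Every best response satisfies $J^{Ag}\ge x+4\rho-o(1)$ and
\[
J^P\ge\int_0^\infty e^{-\delta t}\Big((1-\eps)\,q^*_{\underline t}\,\un_{\{t<T\}}-k(u_t^*+4\lambda\rho)\Big)dt-o(1).
\]
The integral tends to $\Vo$ as $\eps,d,\rho\to0$ and $T\to\infty$. Fix these parameters first, and then take $n$ large.

(2) Suppose that feasible pairs $(\Gamma^i,q^i)$ satisfy $J^P\to\Vo$. Choose $\eta>0$ and a bounded open interval $\mathcal J$ on which $q^*\ge2\eta$. Put
\[
\beta^i=\eta\un_{\mathcal J}\un_{\{q^i\ge\eta\}},\qquad
Z^i=\exp\Big(-\int_0^\infty\frac{\beta^i_t}{\varsigma_t}dW_t-\frac12\int_0^\infty\Big(\frac{\beta^i_t}{\varsigma_t}\Big)^2dt\Big).
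\]
Approximate $\beta^i$ by bounded elementary predictable functionals of $N$, and apply Girsanov's theorem conditionally on $\Theta$. This shows that $(\beta^i,Z^i)$ is hidden. Moreover $\sup_i\E(Z^i)^2<\infty$, and Corollary \ref{corconv} gives $\beta^i\to\beta^\infty:=\eta\un_{\mathcal J}$ in $L^1(dt\otimes d\Pp)$.

Let $\theta_i=\inf\{t:Z^i_t>K\}$. Then $\Pp(\theta_i<\infty)\le1/K$, so $\E[Z^i_t\un_{\{t<\theta_i\}}]\ge1-CK^{-1/2}$. We use Lemma \ref{lemdev}, the bound $c(q)-c(q-\beta)\ge c'(0)\beta$, and Corollary \ref{corconv}. As $i\to\infty$,
\begin{align*}
J^{Ag}(\Gamma^i,q^i)&\ge\E\int_0^{\theta_i}e^{-\lambda t}Z^i_t\big(\Phi'(m_t)+c'(0)\beta^\infty_t\big)dt-o(1)\\
&\ge(1-CK^{-1/2})\Big(x+c'(0)\int_0^\infty e^{-\lambda t}\beta^\infty_tdt\Big)-o(1).
\end{align*}
For large $K$ this contradicts $J^{Ag}\to x$.
\end{proof}

Example \ref{exnoise} and the L\'evy--It\^o decomposition now give the following equivalences.

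\begin{corollary}
Suppose that $q^*\not\equiv0$.
\begin{enumerate}
\item If $N$ is a fractional Brownian motion, then $I(N)=0$ if and only if $H>1/2$.
\item Let $N$ be as in Example \ref{exnoise}(b). Suppose that $1/f$ is locally integrable and that $f$ has a limit in $[0,\infty]$ at infinity. Then $I(N)=0$ if and only if this limit is $0$.
\item If $N$ is a L\'evy process, then $I(N)=0$ if and only if it has no Gaussian part.
\end{enumerate}
\end{corollary}

The two cases of Theorem \ref{thA} do not cover every noise, and we make no claim about the others. The next result shows that the pauses cannot be avoided.

\begin{proposition}
Let $N$ be non-degenerate, let $\mathcal J\subset(0,\infty)$ be a non-empty open interval, and let $\eta>0$. The supremum of $J^P$ over feasible pairs with $q\ge\eta$ on $\mathcal J$ is less than $\Vo$. In particular, if $q^*\not\equiv0$, no feasible pair attains $\Vo$.
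\end{proposition}

\begin{proof}
Take $g\in C_c^\infty(\mathcal J)$ with $0\le g\le1$ and $g\not\equiv0$. By \eqref{split}, we may assume that $N$ is the sum of $\nu\xi\int_0^\cdot g$ and of an independent process, where $\nu>0$ and $\xi$ is standard normal. The pair $\beta=\eta g$, $Z=\exp(-\eta\xi/\nu-\eta^2/(2\nu^2))$ is exact. The proof of Theorem \ref{thA}(2) applies with $\beta^i=\beta^\infty=\beta$ and $Z^i=Z$. Finally, a pair that attains $\Vo$ has $q=q^*$ by Corollary \ref{corconv}.
\end{proof}

\subsection{The sharp expansion for a small white part}

Let now $\lambda=\delta$, so that $q^*$ and $u^*$ are constants. Suppose that $q^*>0$, and let $R^*=k(u^*)$. Then $\Phi$ is $C^2$ near $p=1/U'(R^*)=1/c'(q^*)$. Put
\[
S=q^*-p\,c(q^*)>0,\qquad
\tau=p^2\Phi''(p)=-\frac{U'(R^*)}{U''(R^*)}+\frac{c'(q^*)}{c''(q^*)} .
\]
The two terms of $\tau$ measure how well the Agent absorbs risk through his consumption and through his effort.

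\begin{theorem}\label{thB}
Let Assumption \ref{hyp} hold, with $\lambda=\delta$ and $q^*>0$. Let $\Theta$ be sub-Brownian and independent of $W$, and put
\[
\kappa=\sqrt{\frac{2S}{\delta\tau}},\qquad\eps_*=\sqrt{\frac{\delta}{2S\tau}} .
\]
The following statements hold as $\sigma\downarrow0$.
\begin{enumerate}
\item $I(\sigma W+\Theta)\le\kappa\sigma+o(\sigma)$.
\item If $\Theta$ is also non-degenerate, then $I(\sigma W+\Theta)=\kappa\sigma+o(\sigma)$.
\item If $\Theta$ is also non-degenerate, then every family of feasible pairs with $J^P\ge V^{SB}(\sigma W+\Theta)-o(\sigma)$ satisfies
\[
\E\int_0^\infty\delta e^{-\delta t}\,\un_{\{q_t<\sigma\}}\,dt=\eps_*\sigma+o(\sigma).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (1)]
For $y$ near $0$ let $m(y)=(\Phi')^{-1}(\delta(x+y))$ and $F(y)=\Vo(x+y)$. By Section 3, $\delta F(y)=\Phi(m(y))-\delta(x+y)m(y)$. Hence $F'=-m$ and $F''(0)=-\delta/\Phi''(p)$. Also, $\delta F(y)$ is the maximum of $q\mapsto q-k(\delta(x+y)+c(q))$, and this maximum is attained at the interior point $\hat q(1/m(y))$.

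Fix a small $\rho\le x/4$ and apply Proposition \ref{propcontract} with
\[
\gamma(t,y)=1/m([y]),\quad b_t=\delta x+\sigma^2,\quad\eps=\eps_*\sigma,\quad d\le\sigma,\quad T=\lceil2\delta^{-1}\log(1/\sigma)\rceil .
\]
Take $\bar\gamma=\max\gamma$. For small $\rho$ and $\sigma$ we can choose $\bar u<U(\infty)$ independently of $\sigma$. We have $v=O(\sigma\log(1/\sigma))$, so $\err$ is smaller than any power of $\sigma$. For each $\sigma$, choose $n$ so large that the terms $o(1)$ are at most $\sigma^3$ and that item (iii) in the proof of the proposition holds. Then \eqref{JAlow} gives $J^{Ag}\ge x$.

For $t<T$ write $y=[M_t]$, $y'=[M_{\underline t}]$ and $q'=\hat q(1/m(y'))$. By Taylor's formula, the integrand of \eqref{JPlow} satisfies
\begin{align*}
(1-\eps)q'&-k\big(\delta(x+y)+\sigma^2+(1-\eps)c(q')\big)\\
&\ge\ \delta F(y)-\eps S-C\big(|y-y'|^2+\eps|y|+\eps|y'|+\sigma^2\big).
\end{align*}
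Let $\bar F=\max_{[-2\rho,\rho]}|F''|$, so that $F(y)\ge F(0)-py-\bar Fy^2/2$. Item (iii) gives
\[
\E M_t^2\le\frac{\sigma^2\bar\gamma^2(t+d)}\eps,\qquad\E|y-y'|^2\le C\sigma^2,\qquad|\E y|\le\E[M^*\un_{\{M^*>\rho\}}]\le C\err .
\]
The dates after $T$ contribute $O(\sigma^2)$. Integrating, we find that every best response satisfies
\[
\Vo-J^P\le\frac{\eps S}\delta+\frac{\bar F\bar\gamma^2\sigma^2}{2\delta\eps}+O(\sigma^{3/2}).
\]
As $\rho\to0$ we have $\bar F\bar\gamma^2\to\delta/\tau$. Since $\eps_*S/\delta+1/(2\tau\eps_*)=\kappa$, the claim follows.
\end{proof}

Parts (2) and (3) are proved in the Appendix.

\begin{remark}
If $\Theta=0$, no pauses are needed. The variables $\eta_j$ in Lemma \ref{lemfilter} are then independent and centred, so part (2) of that lemma holds with $\zeta\equiv1$. The proofs above go through with $\eps$ replaced by $0$ and $1/\eps$ by $1$, and they give $I(\sigma W)=O(\sigma^2)$. So non-degeneracy cannot be dropped from Theorem \ref{thB}(2).
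\end{remark}

\begin{example}
Take the functions used in \cite{HHM}: $\varphi(a)=3(1-e^{-a/10})$, $h(a)=e^{a/10}-1$ and $U(r)=r^{1/4}$. Then $c(q)=q/(3-q)$ and $k(u)=u^4$. For $\lambda=\delta=0.2$ and $x=25/12$ we get $q^*=u^*=3/4$, $S=3/16$, $\tau=99/64$ and $\Vo\approx2.17$. Hence $\kappa=\sqrt{40/33}\approx1.10$ and $\eps_*\approx0.59$. These two constants are the same for every hidden productivity of Example \ref{exnoise}(c) and for every fractional Brownian motion with $H>1/2$.
\end{example}

\section{Appendix}

\noindent\textbf{Proof of Theorem \ref{thB}, parts (2) and (3).}
Consider feasible pairs indexed by $\sigma$, with loss $L=\Vo-J^P=O(\sigma)$. Put
\[
\pi_t=\un_{\{q_t<\sigma\}},\qquad\Pi=\E\int_0^\infty e^{-\delta t}\pi_t\,dt,\qquad\Lambda_t=\Lambda(p;q_t,u_t).
\]
We have $\Lambda_t\ge(S-\sigma)\pi_t$, so \eqref{loss} gives $\Pi=O(\sigma)$. We shall prove that, for every $K>0$,
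\begin{equation}\label{key}
L\ \ge\ \frac{K\sigma}{p\delta}+\Big(S-\frac{K^2\Phi''(p)}{2\delta}\Big)\Pi-o(\sigma).
\end{equation}

The deviation lowers the effort by $\sigma$ whenever this is possible. The Agent attributes a smooth fall of the output to $\Theta$. At the times when he cannot lower his effort, he attributes the absence of that fall to $W$.

Fix an integer $T$, a small $\alpha\in(0,1)$, and a small $d$ with $1/d$ an integer. Constants $C_T$ and $C_{\alpha,T}$ do not depend on $d$ or $\sigma$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\sigma\to0$ with $T,\alpha,d$ fixed.

\smallskip
\noindent\underline{First step: the deviation.}
Let $s_i=id$. For $1\le i\le T/d$ choose smooth functions $g_i\ge0$, supported in $[s_i,s_{i+2}]$, such that $\sum_ig_i\le1$ with equality on $[2d,T]$. By non-degeneracy and \eqref{split}, we may assume that
\[
N=\sigma W+\nu\sum_i\xi_i\int_0^\cdot g_i+\Theta^0 .
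\]
Here $\nu>0$ does not depend on $\sigma$, the $\xi_i$ are standard normal, and $W$, the $\xi_i$ and $\Theta^0$ are independent. Put
\[
\iota_i=\un_{\{\int_0^{s_i}\pi\le d\}},\qquad g=\sum_i\iota_ig_i,\qquad\beta=\sigma g(1-\pi),\qquad\Xi=\int_0^\infty g_t^2\pi_t\,dt .
\]
Then $0\le\beta\le q$. If $i$ is the last index with $\iota_i=1$, then $g$ vanishes after $s_i+2d$. Hence
\begin{equation}\label{Xi}
\Xi\le3d,\qquad\E\,\Xi\le e^{\delta(T+2)}\Pi\le C_T\sigma .
\end{equation}
Define
\[
Z^W_t=\exp\Big(\int_0^tg\pi\,dW-\frac12\int_0^tg^2\pi\,ds\Big),\qquad
Z^\xi_t=\prod_{s_i\le t}\exp\Big(-\frac\sigma\nu\iota_i\xi_i-\frac{\sigma^2}{2\nu^2}\iota_i\Big),
\]
and $Z=Z^W_\infty Z^\xi_\infty$.

Let $\mathbb H$ be the filtration that contains $\Theta^0$ at time $0$, follows $W$, and reveals $\xi_i$ at time $s_i$. It contains $\FF$. The variable $\iota_i$ is a function of $N_{\cdot\wedge s_i}$, which does not involve the $\xi_j$ with $j\ge i$. So $Z^WZ^\xi$ is an $\mathbb H$-martingale.

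Approximate $g\pi$ in $L^2(dt\otimes d\Pp)$ by elementary predictable functionals $f^n$ of $N$, with values in $[0,1]$ and support in $[0,T+2]$. Define $Z^n$ like $Z$, with $f^n$ in place of $g\pi$. Apply Girsanov's theorem between the dates $s_i$, and the Gaussian change of mean at these dates. Under $Z^n\cdot\Pp$, the triple
\[
\Big(W-\int_0^\cdot f^n,\ (\xi_i+\sigma\iota_i/\nu)_i,\ \Theta^0\Big)
\]
then has the law of $(W,(\xi_i)_i,\Theta^0)$. Thus $(\sigma(g-f^n),Z^n)$ is exact. By Scheff\'e's lemma $Z^n\to Z$ in $L^1$, so $(\beta,Z)$ is hidden.

\smallskip
\noindent\underline{Second step: moments of the likelihood ratio.}
Let $\Upsilon=\sup_t|Z^W_t-1|$, which has moments of all orders. The Burkholder--Davis--Gundy inequality and \eqref{Xi} give
\[
\E\Upsilon^4\le C\,\E[(1+\Upsilon)^4\Xi^2]\le C\,\E\,\Xi^2+Cd^2\,\E\Upsilon^4 .
\]
For small $d$ it follows that $\E\Upsilon^4\le C_Td\sigma$. By H\"older's inequality and \eqref{Xi}, $\E[(2\Upsilon+\Upsilon^2)\Xi]\le C_T\sqrt d\,\sigma$. Therefore
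\[
\E(Z^W_t-1)^2=\E\int_0^t(Z^W_s)^2g_s^2\pi_s\,ds\le\E\int_0^tg_s^2\pi_s\,ds+C_T\sqrt d\,\sigma=O(\sigma).
\]
Uniformly in $t\leq\infty$ we have $\|Z^\xi_t-1\|_{L^8}=O(\sigma)$ and $\|Z_t^W\|_{L^8}\le C$. Hence $\|Z^W_tZ^\xi_t-Z^W_t\|_{L^4}=O(\sigma)$.

Now $Z_t=\E[Z|\mathcal F_t]=\E[Z^W_tZ^\xi_t|\mathcal F_t]$. Put $Z^*=\sup_t|Z_t-1|$. The inequalities of Jensen and Doob yield
\begin{equation}\label{moments}
\E\int_0^\infty e^{-\delta t}(Z_t-1)^2dt\le\frac\Pi\delta+C_T\sqrt d\,\sigma+o(\sigma),\qquad
\E(Z^*)^4\le C_Td\sigma+o(\sigma).
\end{equation}
Let $\theta=\inf\{t:|Z_t-1|>\alpha\}$. Then
\begin{equation}\label{rare}
\E\big[(1+Z^*)\un_{\{\theta<\infty\}}\big]\le2\alpha^{-4}\,\E(Z^*)^4\le C_{\alpha,T}\,d\sigma+o(\sigma).
\end{equation}

\noindent\underline{Third step: the incentive constraint.}
The deviation saves the cost
\[
\mathcal G=\E\int_0^\theta e^{-\delta t}Z_t\big(c(q_t)-c(q_t-\beta_t)\big)dt .
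\]
By convexity, $c(q)-c(q-\beta)\ge\beta\,c'((q-\sigma)^+)$. As $\sigma\to0$, Corollary \ref{corconv} shows that $q\to q^*$ and $\pi\to0$ in measure on $[0,T]\times\Omega$. The probabilities of $\{\int_0^T\pi>d\}$ and of $\{\theta<\infty\}$ tend to zero. Since $c'(q^*)=1/p$,
\begin{equation}\label{gain}
\mathcal G\ge\frac{(1-\alpha)\sigma}p\int_{2d}^Te^{-\delta t}dt-o(\sigma).
\end{equation}

Put $n_t=u_t-c(q_t)-\delta x$. Lemma \ref{lemdev} and $c\ge0$ give
\[
\mathcal G\le\E\int_0^\theta e^{-\delta t}(1-Z_t)(n_t+\delta x)\,dt+\E\int_\theta^\infty e^{-\delta t}u_t\,dt .
\]
Since $\E Z_t=1$, the term containing $\delta x$ equals $\delta x\,\E\int_\theta^\infty e^{-\delta t}(Z_t-1)dt$, which is at most $x\,\E[Z^*\un_{\{\theta<\infty\}}]$. Next, $\Lambda_t\ge k(u_t)-pu_t$, and $(p+1/\alpha)u-k(u)$ is bounded above in $u$. Hence $u_t\le\alpha\Lambda_t+C_\alpha$. With \eqref{loss} and \eqref{rare} we obtain
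\begin{equation}\label{ic}
\E\int_0^\theta e^{-\delta t}(1-Z_t)\,n_t\,dt\ \ge\ \mathcal G-\alpha L-C_{\alpha,T}\,d\sigma-o(\sigma).
\end{equation}

\noindent\underline{Fourth step: duality.}
Let $\mu_t=K(1-Z_t)\un_{\{t<\theta\}}$, so that $|\mu_t|\le K\alpha$. Take $\alpha$ so small that $K\alpha<p$ and that $\Phi$ is $C^2$ on $[p-K\alpha,p+K\alpha]$. Comparing $q_t$ with $q^*$ in the definition of $\Phi$ gives
\[
\Lambda(p+\mu_t;q_t,u_t)\ge\big(S-K\alpha\,c(q^*)-\sigma\big)\pi_t .
\]
Since $\Phi'(p)=\delta x$, the identity \eqref{shift} yields
\[
\Lambda_t\ \ge\ \mu_tn_t+(S-r_\alpha-\sigma)\,\pi_t-\tfrac12\big(\Phi''(p)+r_\alpha\big)\mu_t^2 .
\]
Here the number $r_\alpha\ge0$ does not depend on $T$, $d$ or $\sigma$, and it tends to $0$ with $\alpha$.

Integrate this inequality and use \eqref{loss}, \eqref{moments}, \eqref{gain} and \eqref{ic}. We get
\begin{align*}
L\ \ge\ &\frac{K(1-\alpha)\sigma}p\int_{2d}^Te^{-\delta t}dt-K\alpha L+\Big(S-r_\alpha-\frac{K^2(\Phi''(p)+r_\alpha)}{2\delta}\Big)\Pi\\
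&-C_{\alpha,T,K}\sqrt d\,\sigma-o(\sigma).
\end{align*}
The ratios $L/\sigma$ and $\Pi/\sigma$ are bounded, and they do not depend on $T$, $\alpha$ or $d$. Divide by $\sigma$, and let $\sigma\to0$, $d\to0$, $\alpha\to0$ and $T\to\infty$, in this order. This proves \eqref{key}.

\smallskip
\noindent\underline{Fifth step: conclusion.}
Take any feasible pairs with $L=I(\sigma W+\Theta)+o(\sigma)$. By part (1), $L\le\kappa\sigma+o(\sigma)$, so \eqref{key} applies. For $K_0=\sqrt{2\delta S/\Phi''(p)}$ the coefficient of $\Pi$ vanishes, and $K_0/(p\delta)=\kappa$. This proves (2).

Since $L=\kappa\sigma+o(\sigma)$, inequality \eqref{key} now reads
\[
\frac{K_0-K}p\ \ge\ \frac{\Phi''(p)}2\,(K_0^2-K^2)\,\frac\Pi\sigma-o(1).
\]
Letting $K$ tend to $K_0$ from below bounds $\limsup\Pi/\sigma$ from above. Letting $K$ tend to $K_0$ from above bounds $\liminf\Pi/\sigma$ from below. Both bounds equal $1/(pK_0\Phi''(p))=\eps_*/\delta$. This proves (3). \qed

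\end{document}
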